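# SURVIVAL AND EXTINCTION OF WRONG HYPOTHESES IN SEQUENTIAL BAYESIAN LEARNING WITH RANDOM DECISION MAKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Bayesian agents that act one at a time, observe all the earlier decisions, and draw their own decisions from their posteriors over finitely many hypotheses. The agents learn the truth, but they never stop making mistakes. We ask which mistakes they keep making. We assume distinct, mutually absolutely continuous signal laws whose likelihood ratios have finite third moments. Under an explicit nondegeneracy condition, we prove that the counts of the wrong decisions among the first $n$ agents, divided by $\log n$, converge almost surely to a local maximizer of a quadratic function. Every local maximizer has positive probability under every full-support prior, and the wrong hypotheses outside its support are chosen only finitely often. For known means in Gaussian noise, the limit is deterministic. In other models it can be random: for every finite graph, we construct a model whose possible sets of surviving wrong hypotheses are exactly the maximal independent sets of the graph.

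***Index Terms***— social learning, Bayesian learning, random decision making, multiple hypotheses, path dependence

## 1. INTRODUCTION

Agents that learn from each other's decisions may stop revealing what they know. If they maximize expected utility, they can herd on a wrong decision [1, 2], although with two hypotheses unbounded private beliefs prevent this [3]. Wang and Djurić [4] proposed a system with two Gaussian hypotheses in which each agent instead draws its decision from its posterior. They studied the convergence of the social belief, and in [5] they showed that random decisions can avoid information cascades. The same decision rule appears in other settings in [6, 7]. For two hypotheses, the speed of learning is analyzed in [8, 9] for utility-maximizing agents, and in [10] for agents that occasionally reveal their signals. For more hypotheses, [11] shows that herding of utility-maximizing agents can depend on the prior. These works concern whether, and how fast, the truth is learned.

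In this paper, we ask what happens to the wrong hypotheses in the system of [4] when there are several of them. Every agent chooses each of them with positive probability, so one might expect all of them to recur. We show instead that they compete. While one wrong hypothesis is occasionally chosen, the decisions also provide evidence against the others, and this evidence can remove them from the decision sequence for good. For nondegenerate models with finite third moments of the likelihood ratios, we determine exactly which sets of wrong hypotheses can survive and how often each survivor is chosen. For example, suppose that a coin is fair and that the two alternatives are equal and opposite biases. Then exactly one alternative is chosen infinitely often, and chance decides which. To our knowledge, this question has not been studied before.

The closest mathematical results concern other processes. For replicator diffusions, Hofbauer and Imhof [12] relate limits of time averages to equilibria and give stability criteria for pure equilibria. Benaïm and Tarrès [13] prove that vertex-reinforced walks localize near strictly stable equilibria with positive probability. Menshikov and Shcherbakov [14] prove almost sure localization for a growth model with log-linear rates. Our proof of convergence adapts the potential argument for fictitious play [15], and our graph construction uses the idea of Motzkin and Straus [16] in the regularized form of [17]. The main additional work is to show that every stable equilibrium is reached and that no other one is. This needs new arguments because the noise in the log-odds does not vanish and may act in only a few directions.

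Section 2 describes the system, and Section 3 derives the recursion for the social belief. The main theorems are proved in Section 4. Section 5 applies them to Gaussian and finite-alphabet signals, and Section 6 concludes.

## 2. PROBLEM STATEMENT

There are hypotheses $\mathcal H_0,\dots,\mathcal H_K$ and a common prior $\pi_0$ with full support. Under $\mathcal H_i$, the private signals $y_1,y_2,\dots$ are independent with law $P_i$. The laws are distinct and mutually absolutely continuous. We label the true hypothesis $\mathcal H_0$, and $\mathbb P$ and $\mathbb E$ refer to it. Throughout, we assume that the likelihood ratios $L_i=dP_i/dP_0$ satisfy

$$\mathbb E L_i^3<\infty,\qquad i\in[K]=\{1,\dots,K\}.\tag{1}$$

This holds for known means in Gaussian noise and for finite alphabets.

Agent $n$ observes $y_n$ and the decisions $\alpha_{1:n-1}$. As in [4], it draws its decision according to

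$$p(\alpha_n=j\mid\alpha_{1:n-1},y_n)=p(\mathcal H_j\mid\alpha_{1:n-1},y_n).\tag{2}$$

The social belief is $\pi_n(i)=p(\mathcal H_i\mid\alpha_{1:n})$, and $\mathcal F_n=\sigma(\alpha_{1:n})$. For $i\in[K]$, let $N_i(n)$ be the number of decisions $i$ among $\alpha_{1:n}$. We say that $\mathcal H_i$ *survives* if $N_i(n)\to\infty$. Our goal is to find the possible sets of survivors and the possible limits of $N(n)/\log n$.

We write $|x|=\sum_i|x_i|$. Subscripts $J,S\subseteq[K]$ denote subvectors and principal submatrices. The positive constant $\kappa$ may change from line to line. It and the constants in $O(\cdot)$ depend only on the signal laws and on the equilibrium under consideration. The symbol $o(\cdot)$ is understood pathwise.

## 3. THE EVOLUTION OF THE SOCIAL BELIEF

For $i\in[K]$, define the odds $r_i(n)=\pi_n(i)/\pi_n(0)$ and $\ell_i(n)=\log r_i(n)$. Let $\rho_n=|r(n)|$. Given odds $r$, put $X=\sum_{i\in[K]}r_iL_i$ and $r_0=L_0=1$. By (2), the probability $q_{ij}$ of decision $j$ under $\mathcal H_i$ and the Bayesian update are

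$$q_{ij}(r)=r_j\,\mathbb E\frac{L_iL_j}{1+X},\qquad r_i(n+1)=r_i(n)\frac{q_{i\alpha_{n+1}}(r(n))}{q_{0\alpha_{n+1}}(r(n))}.\tag{3}$$

Thus $r(n)$ is a time-homogeneous Markov chain. We define three symmetric $K\times K$ matrices by

$$C_{ij}=\mathbb E L_iL_j-1,\qquad B_{ij}=\log(1+C_{ij}),\qquad A=C-B.\tag{4}$$

The matrix $C$ is a covariance matrix, so it is positive semidefinite. The matrix $A$ has nonnegative entries and a positive diagonal, but it may be indefinite.

**Lemma 1** *There is $\rho_*\in(0,1)$ such that the following holds when $\rho=\rho_n\le\rho_*$, with $r=r(n)$ and $\Delta\ell=\ell(n+1)-\ell(n)$.*

*(a) Decision $j\ge1$ has probability $r_j(1+O(\rho))\in[r_j/2,r_j]$, and it gives $\Delta\ell_i=B_{ij}+O(\rho)$.*

*(b) Decision $0$ has probability at least $e^{-\rho}$, and it gives $\Delta\ell=-Cr+O(\rho^2)$ and $\rho_{n+1}\le\rho_n$.*

*Consequently, $\Delta\ell=O(1)$ and*

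$$\mathbb E[\Delta\ell\mid\mathcal F_n]=-Ar+O(\rho^2),\qquad \mathbb E\big[|\Delta\ell|+|\Delta\ell|^2\mid\mathcal F_n\big]=O(\rho).\tag{5}$$

*Proof:* We have $0\le L_iL_j-L_iL_j/(1+X)\le L_iL_jX$. By (1) and Hölder's inequality, $q_{ij}=r_j(\mathbb EL_iL_j+O(\rho))$ for $i\ge0$ and $j\ge1$. Also $q_{i0}=1-\sum_{j\ge1}q_{ij}$. Taking logarithms in (3) gives the expansions. Jensen's inequality gives $q_{00}\ge1/(1+\rho)$, and after decision $0$ we have $\rho_{n+1}=(1-q_{00})/q_{00}\le\rho$. $\square$

By (5), the odds on $\mathcal H_j$ push down the log-odds on $\mathcal H_i$ at rate $A_{ij}$. This motivates the following definitions.

For nonempty $J\subseteq[K]$, a vector $c\in\mathbb R_+^J$ with support $S$ is an *equilibrium* of $A_J$ if

$$(A_Jc)_i=1\quad(i\in S),\qquad (A_Jc)_i\ge1\quad(i\in J\setminus S).\tag{6}$$

It is *stable* if these inequalities are strict and $A_S$ is positive definite. The model is *nondegenerate* if, for every nonempty $S\subseteq[K]$,

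$$\det A_S\ne0,\qquad \sum_{j\in S}A_{ij}(A_S^{-1}\mathbf 1)_j\ne1\quad\text{for all } i\in[K]\setminus S.\tag{7}$$

The conditions (6) are the first-order conditions for maximizing

$$F(c)=|c|-\tfrac12c^\top A_Jc\tag{8}$$

over $\mathbb R_+^J$. A maximizer exists because $F(c)\to-\infty$ as $|c|\to\infty$. A stable equilibrium is a strict local maximizer, since for feasible $d$,

$$F(c+d)-F(c)\le-\kappa^{-1}\big(|d_{J\setminus S}|+|d_S|^2\big)+\kappa|d_{J\setminus S}||d|.$$

Conversely, $A_S$ is positive semidefinite at a local maximizer. Hence, under (7), the stable equilibria are exactly the local maximizers. Under (7) there are also only finitely many equilibria, because $c_S=A_S^{-1}\mathbf 1$.

## 4. ANALYSIS

We now state the two main results. The first does not require nondegeneracy.

**Theorem 1** *Under the assumptions of Section 2, the following hold almost surely. The ratio $|N(n)|/\log n$ has a finite positive limit, every limit point of $N(n)/\log n$ is an equilibrium of $A$, and*

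$$\log\pi_n(i)=-(AN(n))_i+o(\log n),\qquad i\in[K].\tag{9}$$

*If $A$ has finitely many equilibria, then $N(n)/\log n$ converges to one of them, say $c$, and every $\mathcal H_i$ with $(Ac)_i>1$ is chosen only finitely often.*

**Theorem 2** *Suppose in addition that the model is nondegenerate. Then, for every full-support prior:*

*(a) the limit $c$ of $N(n)/\log n$ is almost surely a stable equilibrium of $A$;*

*(b) every stable equilibrium of $A$ is the limit with positive probability.*

*In particular, the set of survivors is almost surely the support of $c$, and $\pi_n(i)=n^{-(Ac)_i+o(1)}$ for $i\in[K]$.*

We use the following standard facts [18, Ch. 2]. Let $\xi_n$ be square-integrable martingale differences with conditional variances $v_n$, and let $b_n>0$ be predictable and nondecreasing. Almost surely, $\sum\xi_n$ converges on $\{\sum v_n<\infty\}$, and $\sum_{t\le n}\xi_t=o(b_n)$ on $\{b_n\to\infty,\ \sum v_n/b_n^2<\infty\}$. When combining these facts with Lemma 1, we multiply the increment from $n$ to $n+1$ by $1\{\rho_n\le\rho_*\}$. Once we know that $\rho_n\to0$, this changes only finitely many terms.

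### 4.1. Convergence to an equilibrium

For a probability vector $w$ on $J$, let

$$\Phi(w)=w^\top A_Jw>0,\qquad g(w)=\Phi(w)-\min_{i\in J}(A_Jw)_i\ge0.$$

The map $w\mapsto w/\Phi(w)$ is a bijection from the zeros of $g$ to the equilibria of $A_J$. If two zeros $w,w'$ have the same support, then $\Phi(w)=w^\top A_Jw'=\Phi(w')$. So $\Phi$ takes finitely many values on $\{g=0\}$.

**Lemma 2** *Let $\Lambda\in\mathbb R_+^J$ with $s=|\Lambda|>0$, and let $r\in(0,\infty)^J$. Suppose that for some real $b$,*

$$\max_{i\in J}|\log r_i-b+(A_J\Lambda)_i|\le\varepsilon s.\tag{10}$$

*Put $w=\Lambda/s$, $w'=(\Lambda+r)/(s+|r|)$ and $\gamma=|r|/(s+|r|)$. Then $|w'-w|\le2\gamma$ and*

$$\Phi(w')-\Phi(w)\le-2\gamma\Big(g(w)-2\varepsilon-\frac{\log K}{s}-\kappa\gamma\Big).$$

*Proof:* Let $p=r/|r|$. Its entropy is at most $\log K$, so

$$p^\top\log r\ge\max_i\log r_i-\log K.\tag{11}$$

With (10), this gives $p^\top A_Jw\le\min_i(A_Jw)_i+2\varepsilon+(\log K)/s$. Now expand $\Phi$ at $w'=w+\gamma(p-w)$. $\square$

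*Proof of Theorem 1:* We first show that $\rho_n\to0$. Each $r_i(n)$ is a nonnegative martingale, so $r(n)$ has a finite limit $r^*$. The function $\chi_i=1-\sum_j\sqrt{q_{ij}q_{0j}}\ge0$ is continuous in $r$, and

$$\mathbb E\big[\sqrt{r_i(n+1)}\mid\mathcal F_n\big]=\sqrt{r_i(n)}\,\big(1-\chi_i(r(n))\big).$$

Hence $\sum_n\sqrt{r_i(n)}\chi_i(r(n))<\infty$ almost surely. It follows that $q_{ij}(r^*)=q_{0j}(r^*)$ for all $j$ whenever $r_i^*>0$. At $r^*$, for $i,j\in\{0\}\cup\operatorname{supp}r^*$, the number $\mathbb E[L_iL_j/(1+X)]$ therefore does not depend on $i$. By symmetry, it does not depend on $j$ either. Then $\mathbb E[(L_i-1)^2/(1+X)]=0$ for $i\in\operatorname{supp}r^*$. Since $P_i\ne P_0$, we get $r^*=0$.

Let $\Lambda(n)=\sum_{t<n}r(t)$ and $s_n=|\Lambda(n)|$. If $s_n$ were bounded, (5) would make $\ell(n)$ converge to a finite limit. Thus $s_n\to\infty$. Since $\sum\rho_{n-1}/s_n^2<\infty$, Lemma 1 gives

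$$\ell(n)=-A\Lambda(n)+o(s_n),\qquad N(n)=\Lambda(n)+o(s_n).\tag{12}$$

Put $w_n=\Lambda(n)/s_n$ and $\gamma_n=\rho_n/s_{n+1}$. Then $\gamma_n\to0$ and $\sum\gamma_n=\infty$, and Lemma 2 gives

$$\Phi(w_{n+1})-\Phi(w_n)\le-2\gamma_n\big(g(w_n)-o(1)\big).\tag{13}$$

Take a closed interval of positive length that avoids the finite set $\Phi(\{g=0\})$. The function $g$ is bounded away from zero on its preimage. By (13), and because the steps tend to zero, $\Phi(w_n)$ crosses the interval upward only finitely often. Hence $\Phi(w_n)$ has a limit $\Phi_\infty>0$.

Next, suppose that $g$ is positive at a limit point of $w_n$. Then $g\ge g_0>0$ on a ball of some radius $2a$ around this point. Late steps from this ball lower $\Phi$ by at least $g_0\gamma_n\ge g_0|w_{n+1}-w_n|/2$. Since $\sum\gamma_n=\infty$, the sequence leaves the ball infinitely often. Each late passage from the concentric ball of radius $a$ to the outside lowers $\Phi$ by at least $g_0a/2$. This contradicts the convergence of $\Phi(w_n)$, so $g(w_n)\to0$.

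By (12), we now have $\log\rho_n=-(\Phi_\infty+o(1))s_n$. Therefore

$$n=\sum_{t<n}\frac{s_{t+1}-s_t}{\rho_t}=\exp\big((\Phi_\infty+o(1))s_n\big),$$

and $N(n)/\log n=w_n/\Phi(w_n)+o(1)$. Together with (12), this proves the assertions up to (9).

If $g$ has finitely many zeros, $w_n$ converges because its steps tend to zero. Finally, $(Ac)_i>1$ implies $\sum_nr_i(n)<\infty$. Since $q_{0i}\le r_i$, the conditional Borel–Cantelli lemma shows that $\mathcal H_i$ is chosen only finitely often. $\square$

### 4.2. Returns to comparable odds

Theorem 1 controls the odds only up to factors $n^{o(1)}$. To exclude unstable limits, we need times at which the odds of the survivors are within a bounded factor of each other.

**Lemma 3** *Let the model be nondegenerate, and let $c$ be an equilibrium of $A$ with support $S$. Almost surely on $\{N(n)/\log n\to c\}$,*

$$\sum_{i\in[K]\setminus S}\frac{r_i(n)}{\rho_n}\to0,\qquad \limsup_{n\to\infty}\,\min_{i\in S}\frac{r_i(n)}{\rho_n}>0.$$

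*Proof:* The first assertion follows from (9), since $(Ac)_i>1$ outside $S$. Let

$$z_n=1+\max_{i,j\in S}\big(\ell_i(n)-\ell_j(n)\big),\qquad Z_n=\sum_{t<n}z_t\rho_t\ge s_n.$$

By (12), $z_n=o(s_n)$. It suffices to derive a contradiction from $z_n\to\infty$.

Regard $c$ as a vector on $S$, and put

$$w=\frac{c}{|c|},\qquad G=A_S^{-1}-\frac{cc^\top}{|c|},\qquad Q_n=\tfrac12\ell_S(n)^\top G\,\ell_S(n).$$

Then $G\mathbf 1=0$, so $G\ell_S(n)=O(z_n)$ and $|Q_n|\le\kappa z_n^2$. With $p=r_S/|r_S|$, we also have $GA_Sr_S=|r_S|(p-w)$. By (11), $\ell_S^\top(p-w)\ge w_{\min}(z_n-1)-\log K$, where $w_{\min}=\min_{i\in S}w_i>0$. Using (5), the first assertion, and $z_n\to\infty$, we obtain

$$\mathbb E[Q_{n+1}-Q_n\mid\mathcal F_n]\le-(w_{\min}-o(1))z_n\rho_n.\tag{14}$$

The conditional variance of this increment is $O(z_n^2\rho_n)$.

To control the martingale part, note that (5) gives $\mathbb E[|z_{n+1}^2-z_n^2|\mid\mathcal F_n]\le\kappa(Z_{n+1}-Z_n)$ whenever $\rho_n\le\rho_*$. Since $Z_{n+1}$ is $\mathcal F_n$-measurable, the series

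$$\sum_n1\{\rho_n\le\rho_*\}\,|z_{n+1}^2-z_n^2|\,Z_{n+1}^{-3/2}$$

has finite expectation. Kronecker's lemma gives $z_n=o(Z_n^{3/4})$. So eventually $z_n^2\rho_n/Z_{n+1}^2\le(Z_{n+1}-Z_n)Z_{n+1}^{-5/4}$, which is summable. The martingale part of $Q_n$ is therefore $o(Z_n)$.

By (14), eventually $\kappa z_n^2\ge-Q_n\ge w_{\min}Z_n/2$. Since $Z_{n+1}/Z_n\to1$, it follows that eventually

$$\sqrt{Z_{n+1}}-\sqrt{Z_n}=\frac{z_n\rho_n}{\sqrt{Z_{n+1}}+\sqrt{Z_n}}\ge\frac{\rho_n}{\kappa}.$$

Summing gives $\liminf\sqrt{Z_n}/s_n>0$, and hence $\liminf z_n/s_n>0$. This contradicts $z_n=o(s_n)$. $\square$

### 4.3. Steering the social belief

Fix a nonempty $J\subseteq[K]$, and let $\zeta_n=\sum_{i\in[K]\setminus J}r_i(n)/\rho_n$. We start the chain from odds $r$, with corresponding values $\rho$ and $\zeta$, that satisfy

$$R^2\rho\le\eta,\qquad \min_{i\in J}r_i\ge e^{-R}\rho,\qquad \zeta\le\delta.\tag{15}$$

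Since the chain is time-homogeneous, we may label its starting time $t_0=\lceil1/\rho\rceil$.

The idea is to prescribe the number of wrong decisions in each dyadic block of time. The remaining feedback then acts through $C$, which is positive semidefinite even when $A$ is not.

**Lemma 4** *Let $c$ be an equilibrium of $A_J$. There are $\eta_0,\kappa>0$ such that, for all $R\ge1$ and all integers $m\ge1$, there is $\delta_0>0$ with the following property. If (15) holds with $\eta=\eta_0$ and $\delta=\delta_0$, then at time $t_1=2^mt_0$, with probability at least $\delta_0$,*

$$\max_{i\in J}\big|\ell_i(t_1)-\log\rho+m(\log2)(A_Jc)_i\big|\le\kappa\big(R+\sqrt{Rm}\big).\tag{16}$$

*Proof:* For $0\le k<m$, block $k$ consists of the steps $u\to u+1$ with $2^kt_0\le u<2^{k+1}t_0$. Call a decision sequence *admissible* if, for each $j\in J$, block $k$ contains exactly

$$\lfloor(k+1)c_j\log2\rfloor-\lfloor kc_j\log2\rfloor$$

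decisions $j$, in any positions, and all the other decisions are $0$. Each block has at most $d_*$ wrong decisions, where $d_*\ge1$ is a constant. We count $N$ and $\Lambda$ from time $t_0$, and put $\tau_t=\sum_{u=t_0}^{t-1}1/u=\log(t/t_0)+O(1)$. Along an admissible sequence, $N_J(t)=\tau_tc+O(1)$.

We prove by induction that along every admissible sequence,

$$t\rho_t\le\Gamma R(1+\tau_t),\qquad t_0\le t\le t_1,\tag{17}$$

where the constant $\Gamma\ge2$ is chosen below. No $O(\cdot)$ constant in this proof depends on $\Gamma$, $R$ or $m$. The bound holds at $t_0$. Suppose that it holds at all times $u<t$.

**Step 1: error terms.** Since $R^2/t_0\le\eta_0$, we have $\max_{u<t}\rho_u=O(\Gamma\eta_0)$ and $\sum_{u<t}\rho_u^2=O(\Gamma^2\eta_0)$. The sum of $\rho_u$ over the steps $u<t$ with wrong decisions is $O(\Gamma\eta_0)$. We choose $\eta_0\le1/d_*$, after $\Gamma$, so that these three quantities are at most $\rho_*$.

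Lemma 1 then applies. It gives a constant $\Theta=\Theta(R,m)$, independent of $t_0$, that bounds both $\sum_{u<t}\rho_u$ and $\max_{u\le t}|\ell(u)-\ell(t_0)|$. Hence $\zeta_u\le e^{2\Theta}\delta_0$. We take $\delta_0$ so small that $\zeta_u\le1/2$ and $\sum_{u<t}\zeta_u\rho_u\le1$.

For the rest of the proof, we restrict all vectors and matrices to $J$. With $D(u)=\Lambda(u)-\tau_uc$, Lemma 1 gives, for $u\le t$,

$$\begin{aligned}\ell(u)&=\ell(t_0)+BN(u)-C\Lambda(u)+O(1)\\&=\ell(t_0)-\tau_uAc-CD(u)+O(1).\end{aligned}\tag{18}$$

**Step 2: an energy bound.** Let $x=ur(u)$ and $h=Ac-\mathbf 1$. By (6), $h\ge0$ and $h^\top c=0$. By (15) and (18),

$$CD(u)=b-\tau_uh-\log x,\qquad\text{where } -R-\kappa\le b_i\le\kappa.$$

We have $(x-c)^\top h\ge0$. Also, uniformly in $x_i>0$,

$$(x_i-c_i)(b_i-\log x_i)\le\kappa x_i-x_i\log x_i+c_i\log x_i+c_i(R+\kappa)\le O(R)-x_i.$$

Let $V(u)=\frac12D(u)^\top CD(u)\ge0$. Since $D(u+1)-D(u)=(x-c)/u$, we get

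$$V(u+1)-V(u)\le O(R/u)-|r(u)|+O(\rho_u^2+u^{-2}).$$

Summing over $u<t$ gives

$$V(t)+|\Lambda(t)|=O\big(R(1+\tau_t)\big).\tag{19}$$

**Step 3: closing the induction.** Decision $0$ does not increase $\rho_u$, and a wrong decision multiplies it by a bounded factor. At most $2d_*$ wrong decisions occur between $\max(t_0,t/2)$ and $t$, so $\rho_t=O(\rho_u)$ for all $u$ in this range. If $t<2t_0$, this gives $t\rho_t=O(1)$. Otherwise, summing over $u$ gives $t\rho_t=O(|\Lambda(t)|)$. By (19), in both cases $t\rho_t\le\kappa R(1+\tau_t)$ with $\kappa$ independent of $\Gamma$. Taking $\Gamma\ge\kappa$ proves (17).

Now take $t=t_1$. Since $C$ is positive semidefinite, (19) gives $|CD(t_1)|=O(\sqrt{V(t_1)})=O(\sqrt{Rm})$. So (18) implies (16) for every admissible sequence.

**Step 4: probability.** All admissible sequences have the same number $d$ of wrong decisions, and $d$ does not depend on $t_0$. There are at least $(t_0/d_*)^d$ such sequences. By Lemma 1 and Step 1, each has probability at least $e^{-\Theta}(e^{-\Theta-R}/(2t_0))^d$. The product of these two bounds is positive and independent of $t_0$. Decreasing $\delta_0$ completes the proof. $\square$

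### 4.4. Selection of the stable equilibria

We next show that once the belief has been steered toward a stable equilibrium, it has a fixed chance of staying there, unless hypotheses outside $J$ interfere.

**Lemma 5** *Let the model be nondegenerate, and let $c$ be a stable equilibrium of $A_J$, extended by zeros to $[K]$. There is $\eta>0$ such that, for every $R\ge1$, there is $\delta=\delta(R)>0$ with the following property. From any odds satisfying (15), with probability at least $\delta$, either $\zeta_n>\eta$ for some $n$ or $N(n)/\log n\to c$.*

*Proof:* We first build a trapping set. Since $F(w/\Phi(w))=1/(2\Phi(w))$, the vector $w^*=c/|c|$ is a strict local minimizer of $\Phi$ among probability vectors on $J$. Let $U$ be the set of these vectors with $|w-w^*|\le2a$. We take $a\in(0,1/2)$ so small that:

- $w^*$ is the only minimizer of $\Phi$ and the only zero of $g$ in $U$;
- $\min_{i\in J}(A_Jw)_i\ge\Phi(w^*)/2$ on $U$;
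- no equilibrium $c'\ne c$ of $A$ has $c'/|c'|$ within $3a$ of $w^*$.

Choose $\beta>0$ so that $T=\{w\in U:\Phi(w)\le\Phi(w^*)+2\beta\}$ lies within distance $a$ of $w^*$. Choose $g_0>0$ so that $g\ge g_0$ on $\{w\in U:\Phi(w)\ge\Phi(w^*)+\beta\}$. Let $\varepsilon=\min(g_0/4,\Phi(w^*)/2)$. In the notation of Lemma 2, there is $s_*$ such that

$$w\in T,\ \ s\ge s_*,\ \ |r|\le1\ \text{ and (10)}\quad\Longrightarrow\quad w'\in T.\tag{20}$$

Indeed, for large $s_*$ the step moves $w$ by less than $a$ and changes $\Phi$ by less than $\beta$. It also lowers $\Phi$ whenever $\Phi(w)\ge\Phi(w^*)+\beta$.

Take $\eta\le\min(\eta_0,a,\rho_*/(2K))$. Apply Lemma 4, with $m$ to be chosen, and condition on a history that satisfies (16). Let $W(n)$ be the martingale part of $\ell(n)-\ell(t_1)$, with increments set to zero when $\rho_u>\rho_*$. By (5), for all small $\lambda>0$, the processes

$$\exp\Big(\pm\lambda W_i(n)-\kappa\lambda^2\sum_{u=t_1}^{n-1}\rho_u\Big)$$

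are supermartingales. Fix such a $\lambda$ with $\kappa\lambda\le\varepsilon/4$. By the maximal inequality, with conditional probability at least $1/2$,

$$|W_i(n)|\le\frac\varepsilon4\sum_{u=t_1}^{n-1}\rho_u+\frac{\log(4K)}{\lambda}\qquad\text{for all } i \text{ and all } n\ge t_1.\tag{21}$$

Suppose that (21) holds and that $\zeta_n\le\eta$ for all $n$. Then $\rho_n\le2|r_J(n)|$. Define

$$\tilde\Lambda(n)=m(\log2)\,c_J+\sum_{u=t_1}^{n-1}r_J(u),\qquad \tilde s_n=|\tilde\Lambda(n)|,\qquad \tilde w_n=\tilde\Lambda(n)/\tilde s_n.$$

We show by induction on $n$ that $\tilde w_n\in T$ and that $\rho_u\le2K\eta$ for $t_1\le u<n$. This is clear for $n=t_1$. If it holds at $n$, then (5), (16) and (21) give

$$\max_{i\in J}\big|\ell_i(n)-\log\rho+(A_J\tilde\Lambda(n))_i\big|\le\kappa\big(R+\sqrt{Rm}\big)+\Big(\frac\varepsilon2+\kappa\eta\Big)\tilde s_n.$$

We fix $\eta$ so that $\kappa\eta\le\varepsilon/4$; this choice does not involve $R$. Since $\tilde s_n\ge m|c|\log2$, we can then fix $m=m(R)$ so that the right side is at most $\varepsilon\tilde s_n$ and $\tilde s_n\ge s_*$. Because $(A_J\tilde\Lambda(n))_i\ge\varepsilon\tilde s_n$, we obtain $r_i(n)\le\rho\le\eta$ on $J$. Hence $\rho_n\le2K\eta$, and (20) gives $\tilde w_{n+1}\in T$. This completes the induction.

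By Theorem 1 and (12), $N(n)/\log n$ and $\Lambda(n)/\log n$ converge almost surely to the same equilibrium $c'$ of $A$. On the present event, at most a fraction $\eta$ of the mass of $c'$ lies outside $J$, and $c'_J/|c'_J|=\lim\tilde w_n\in T$. Thus $c'/|c'|$ is within $a+2\eta\le3a$ of $w^*$, and so $c'=c$. The lemma holds with $\delta=\delta_0/2$. $\square$

*Proof of Theorem 2:* For (a), let $c^0$ be an equilibrium of $A$ that is not stable, and let $J$ be its support. By (7), the inequalities in (6) are strict for $c^0$, so $A_J$ is not positive definite. Let $c$ maximize $F$ over $\mathbb R_+^J$. It is a stable equilibrium of $A_J$, and therefore $c\ne c^0$. With $\eta$ from Lemma 5, let

$$\Omega_k=\{N(n)/\log n\to c^0,\ \text{ and }\zeta_n\le\eta\text{ for all }n\ge k\}.$$

By Lemma 3, almost surely on $\Omega_k$ there is an integer $R$ such that $r(n)$ satisfies (15) with $\delta=\delta(R)$ for infinitely many $n$. At these times $n\ge k$, Lemma 5 and the Markov property give $\mathbb P(\Omega_k\mid\mathcal F_n)\le1-\delta(R)$. By Lévy's zero–one law, however, $\mathbb P(\Omega_k\mid\mathcal F_n)\to1$ almost surely on $\Omega_k$. Hence $\mathbb P(\Omega_k)=0$. By Lemma 3, the events $\Omega_k$ cover $\{N(n)/\log n\to c^0\}$ up to a null set. There are finitely many equilibria, so (a) follows.

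For (b), apply Lemma 5 with $J=[K]$, so that $\zeta_n=0$. Let $R_n=1+\max_i\log(\rho_n/r_i(n))$. By Theorem 1, almost surely $R_n/\log n$ is eventually bounded and $\rho_n=n^{-1+o(1)}$. Thus $R_n^2\rho_n\to0$. Some finite history of positive probability therefore leads to odds that satisfy (15), and Lemma 5 gives (b).

The last assertion follows from (a) and Theorem 1. $\square$

## 5. RESULTS FOR SPECIFIC SIGNAL MODELS

### 5.1. Gaussian signals

Suppose that under $\mathcal H_i$ the signal is $\mathcal N(\theta_i,\sigma_w^2I)$ in $\mathbb R^d$, with distinct means. Put $v_i=(\theta_i-\theta_0)/\sigma_w$. Then $\mathbb EL_iL_j=\exp(v_i^\top v_j)$, and

$$A_{ij}=\varphi(v_i^\top v_j),\qquad \varphi(t)=e^t-1-t.$$

**Theorem 3** *In this Gaussian model, $A$ has a unique equilibrium $c$, and $N(n)/\log n\to c$ almost surely for every full-support prior. If $d=1$, only the nearest mean on each side of $\theta_0$ can survive, however large $K$ is.*

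*Proof:* We have $a^\top Aa=\sum_{k\ge2}\|\sum_ia_iv_i^{\otimes k}\|^2/k!$. If this vanishes, then $\sum_ia_if(v_i)=0$ for every polynomial $f$ without constant or linear terms. The choice $f(v)=\|v\|^2\prod_{j\in[K]\setminus\{i\}}\|v-v_j\|^2$ gives $a_i=0$. Thus $F$ is strictly concave, the equilibrium is unique, and Theorem 1 applies.

For $d=1$, the function $v\mapsto\sum_jc_j\varphi(vv_j)$ is strictly increasing in $|v|$ on each half-line. It is at least $1$ at the nearest $v_i$ on each side, so it exceeds $1$ at all the others. By Theorem 1, these are chosen only finitely often. $\square$

For example, let the means be equally spaced on a line with spacing $\theta$, and let $\theta_0$ not be an endpoint. Put $\lambda=\theta^2/\sigma_w^2$. Then (6) is solved by giving weight $1/(2\cosh\lambda-2)$ to each neighbor of $\theta_0$. Both neighbors survive. For a hypothesis $\mathcal H_i$ that is $k$ steps from the truth, almost surely

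$$|N(n)|\sim\frac{\log n}{\cosh\lambda-1},\qquad \frac{\log\pi_n(i)}{\log n}\to-\frac{\cosh(k\lambda)-1}{\cosh\lambda-1}.$$

In the plane, the hypothesis closest to the truth may fail to survive. Take $v_1=\epsilon(2,1)$, $v_2=\epsilon(2,-1)$ and $v_3=\epsilon(2.2,0)$, so that $v_3$ is the shortest. With $c_1=c_2=1/(\varphi(5\epsilon^2)+\varphi(3\epsilon^2))$ and $c_3=0$, we have $(Ac)_1=(Ac)_2=1$. As $\epsilon\to0$, $(Ac)_3\to2(4.4)^2/34>1$. So for small $\epsilon$, the two farther hypotheses survive and the closest one is chosen only finitely often.

### 5.2. Binary signals

Let $K=2$ and $0<\mu<1$. Suppose that the signal is a coin toss whose probability of heads is $1/2$, $(1+\mu)/2$ and $(1-\mu)/2$ under $\mathcal H_0$, $\mathcal H_1$ and $\mathcal H_2$, respectively. Then

$$A_{11}=A_{22}=\mu^2-\log(1+\mu^2)<A_{12}=-\mu^2-\log(1-\mu^2).$$

The model is nondegenerate, and its stable equilibria are $(1/A_{11},0)$ and $(0,1/A_{11})$. By Theorem 2, exactly one wrong hypothesis survives. Under the uniform prior, each does so with probability $1/2$.

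This model results from keeping only the sign of a Gaussian signal whose mean is $0$, $\theta$ or $-\theta$. With the full signal, both wrong hypotheses survive and are chosen at the same rate. One-bit quantization therefore breaks the symmetry between them.

### 5.3. General finite alphabets

On a fixed finite alphabet with at least two letters, Lebesgue-almost every model is nondegenerate. After clearing denominators, each condition in (7) says that a real-analytic function of the positive probability vectors $P_0,\dots,P_K$ is nonzero. It suffices to check that none of these functions vanishes identically.

Take $L_i=1+\epsilon a_iY$, where $Y$ has mean zero and unit variance, and the $a_i$ are distinct and nonzero. Then $A_{ij}=\sum_{k\ge2}(-\epsilon^2a_ia_j)^k/k$. By the Cauchy–Binet formula, the lowest-order coefficient of $\det A_S$ in $\epsilon$ is a nonzero multiple of a squared Vandermonde determinant. For the second condition, keep this example on $S$ and set $P_i=P_0$, which makes the sum in (7) zero.

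Finally, finite alphabets allow the competition to follow any prescribed graph.

**Theorem 4** *Every symmetric $K\times K$ matrix with nonnegative entries and diagonal entries at least $K$ is the matrix $A$ of a finite-alphabet model. In particular, for every graph on $[K]$ there is a finite-alphabet model with the following property, under every full-support prior. The set $S$ of survivors is almost surely a maximal independent set, every maximal independent set has positive probability, and $|N(n)|\sim(\#S/K)\log n$ almost surely.*

*Proof:* Solve $C_{ij}-\log(1+C_{ij})=A_{ij}$ with $C_{ii}>K$ and with $C_{ij}\in(-1,0]$ for $i\ne j$. Choose $\lambda\in(0,1)$ with $\lambda^2>-C_{ij}$ for all $i\ne j$, and let $m_i=1+C_{ii}/\lambda^2>K$. The signals are the subsets $y\subseteq[K]$ with at most two elements. Set

$$P_0(\{i,j\})=\frac{1+C_{ij}/\lambda^2}{m_im_j},\qquad P_0(\{i\})=\frac1{m_i}-\sum_{j\ne i}P_0(\{i,j\}),$$

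and give the remaining mass to the empty set. All these masses are positive. The functions

$$L_i(y)=1-\lambda+\lambda m_i1\{i\in y\}$$

are positive, have mean one, and have covariance matrix $C$. Since $C_{ii}>0\ge C_{ij}$ for $i\ne j$, the laws $P_0$ and $P_i=L_iP_0$ are all distinct. This proves the first assertion.

Given a graph with adjacency matrix $E$, take $A=K(I+bE)$ with $b>1$ transcendental. Each condition in (7) holds at $b=0$, so it can fail only at a root of a nonzero polynomial with rational coefficients. The model is therefore nondegenerate.

Since $b>1$, the matrix $A_S$ is positive definite exactly when $S$ is independent. The equalities in (6) then give $c_i=1/K$ on $S$. For $i\notin S$, $(Ac)_i$ equals $b$ times the number of neighbors of $i$ in $S$. This exceeds $1$ for all such $i$ exactly when $S$ is maximal. Theorem 2 completes the proof. $\square$

For a star graph with $K\ge3$, two independent runs of the same system can thus have total numbers of mistakes whose ratio tends to $K-1$.

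## 6. CONCLUSION

We studied which wrong hypotheses are chosen infinitely often by agents that draw their decisions from their posteriors. For nondegenerate models with finite third moments of the likelihood ratios, the possible limits of $N(n)/\log n$ are exactly the local maximizers of (8), and the survivors form the support of the limit. The limit is deterministic for known means in Gaussian noise. With finite alphabets, the agents can all learn the truth while the history decides which mistakes persist.

Our results describe sample paths and do not give expected error probabilities. We have not computed the probabilities of the different stable outcomes in general. For degenerate models, Theorem 1 still holds, but it does not settle which equilibria are selected or whether a hypothesis with $c_i=0$ and $(Ac)_i=1$ survives.
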